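\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic,cite,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\IF}{\mathcal{I}_F}
\newcommand{\RF}{\mathcal{R}_F}
\newcommand{\U}{\mathcal{U}}
\newcommand{\be}{\bar\epsilon}
\newcommand{\vs}{\varsigma}

\title{Noise-Adaptive Sparse Regression with Differential Privacy:\\ Optimal Rates beyond Least Absolute Deviation}
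\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse linear models are often fitted to sensitive data whose noise distribution is unknown. For $N$ records, $p$ covariates and sparsity $s$, Liu, Mao, Zhang and Zhang gave a private least absolute deviation estimator with error $\sqrt{s\log p/N}$ plus a privacy cost polynomial in $p$. Later estimators made the cost logarithmic in $p$ but kept the first term. We improve both terms. We define an explicit rate from the quantiles of the noise law $F$ and attain it without knowing $F$ or $s$ and without any moment assumption. When $N$ is polynomial in $p$ and $s\le p^{1-c}$, this is the minimax rate under $\epsilon$-differential privacy, up to a constant, for each individual $F$ in a class containing all log-concave, Student, Cauchy and Pareto laws. For uniform, exponential or Pareto noise, the entire error is of order $s\log p/(N\epsilon)$. The $\epsilon$-private estimator takes exponential time. An $(\epsilon,\delta)$-private version runs in nearly linear time and attains the same rate for Gaussian or bounded designs and inverse-polynomial $\delta$.
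\end{abstract}

\section{Introduction}

Many regression studies use medical or financial records, and the fitted model must not disclose any one of them. Differential privacy (DP) \cite{DR} formalizes this requirement. Such data often have many covariates, few of which matter, and noise that is skewed, bounded or heavy-tailed.

Liu, Mao, Zhang and Zhang \cite{LMZZ} treat this setting by least absolute deviation (LAD) regression. Their main result (Theorem 3 there) states that, for $p<N$ and after enough iterations, their $(\epsilon,\delta)$-DP algorithm FRAPPE has $\ell_2$ error
\begin{equation}\label{eq:old}
O_{\Pb}\bigg(\sqrt{\frac{s\log p}{N}}+\frac{G\sqrt{p\log(1/\delta)\log(N\epsilon)}}{N\epsilon}\bigg),
\end{equation}
where $G$ bounds the gradients. They leave the reduction of the privacy cost open, noting that methods with a cost logarithmic in $p$ need to know $s$. Subsequent work on robust losses \cite{Shen,Chang,Tian} removes the polynomial dependence on $p$ by taking a sparsity level as input.

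None of these bounds goes below the first term of \eqref{eq:old}. Yet that term is optimal only for some noise laws. When the density has a sharp edge, most of the information lies in the extreme quantiles of the residuals. These are also the quantiles that a single record moves the most, so accuracy and privacy are in direct conflict. This leads to the question we study: \emph{what is the best rate of private sparse regression for a given noise law, and can it be reached when both the law and the sparsity are unknown?}

We answer with an algorithm called SPACE, for Sparse Private Adaptive Composite Estimation. Our contributions are as follows.
\begin{itemize}
\item We define a truncated information $\IF(t)$, built from the quantiles of $F$ between levels of order $1/t$ and $1-1/t$. With $d=s\log(Np)$, the $\epsilon$-DP version of SPACE has error
\begin{equation}\label{eq:new}
O\bigg(\sqrt{\frac{d}{N\,\IF(N\epsilon^2/d)}}\bigg)
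\end{equation}
(Theorem \ref{thm:main}). For fixed $F$ this is always $O(\sqrt{d/N}+d/(N\epsilon))$, and it can be as small as $d/(N\epsilon)$. We allow $p\gg N$ and need no density, no moments and no initial estimator.
\item The $(\epsilon,\delta)$-DP version runs in time nearly linear in $Np$. It attains \eqref{eq:new} for Gaussian, bounded or product designs and inverse-polynomial $\delta$. Neither version loses more than a constant by not knowing $s$. This resolves the question left in \cite{LMZZ}.
\item We prove a matching lower bound under $\epsilon$-DP for each $F$ in a broad class, valid even for estimators that know $F$ and $s$ (Theorem \ref{thm:lower}). In the same regime, the fast version is optimal among $(\epsilon,\delta)$-DP estimators up to a constant for constant $\epsilon$, and up to one logarithm in general. The optimal error can be polynomially larger than the non-private error plus $d/(N\epsilon)$.
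\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:alg} describes the problem and the algorithm. Section \ref{sec:theory} states the guarantees, Section \ref{sec:eval} evaluates the rate for common noise laws, and Section \ref{sec:concl} concludes. The proofs are in the supplementary material at the end.

\textbf{Notation:} We write $\|\bv\|_0$ for the number of nonzero entries of $\bv$. The map $H_k$ keeps the $k$ entries of largest magnitude, and $\|\bv\|_{(k)}=\|H_k(\bv)\|_2$. The map $S_k$ soft-thresholds $\bv$ at its $(k+1)$th largest magnitude, taken to be $0$ if $k\ge p$. Clipping to $[-b,b]$ is written $[\,\cdot\,]_b$ and acts entrywise. The law $\mathrm{Lap}(b)$ has density $\exp(-|a|/b)/(2b)$. The letters $C,c$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\section{Preliminaries and Related Works}\label{sec:related}

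\subsection{Robust and Adaptive Linear Regression}

LAD regression uses one quantile of the noise. Composite quantile regression combines several \cite{ZY}, possibly with estimated weights \cite{BFW}, and \cite{FKXS} learns the asymptotically best convex loss. Rates faster than $N^{-1/2}$ are obtained in \cite{YN} for regression with uniform noise, and adaptively in \cite{KXZ,CS}. Compton and Valiant \cite{CV} study when the two-point testing rate is attainable for a location parameter.

The closest work in this line is that of Wang and Gao \cite{WG}. They characterize the optimal location rate for symmetric log-concave noise through dyadic quantile gaps, and they attain it adaptively. Our $\IF$ is a functional of the same type, truncated at a level set by privacy and sparsity. We also add artificial noise to the residuals, a device used for location estimation in \cite{GLPV}. None of these works imposes privacy.

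\subsection{Differentially Private Regression}

\begin{defn}
A randomized map $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pb(\mathcal M(\mathcal D)\in A)\le\exp(\epsilon)\Pb(\mathcal M(\mathcal D')\in A)+\delta$ for all events $A$ and all data sets $\mathcal D,\mathcal D'$ that differ in one record. The case $\delta=0$ is called $\epsilon$-DP. The sensitivity of a statistic is its largest change between two such data sets.
\end{defn}

Cai, Wang and Zhang \cite{CWZ} combine iterative hard thresholding with private peeling. Their privacy cost is $s\log p\sqrt{\log(1/\delta)}/(N\epsilon)$ times further logarithms. The same approach is applied to the quantile loss in \cite{Shen} and to the Huber loss in \cite{Chang,Tian}. The papers \cite{Shen,Chang} allow the noise to depend on the covariates, whereas we assume independence, as \cite{LMZZ} does. Unknown sparsity is handled in \cite{CLXZ} at a logarithmic price, and support recovery is studied in \cite{GC}. Under $\epsilon$-DP, \cite{AUZ} gives an exponential-time estimator that is nearly optimal for Gaussian data. Optimality for each individual distribution is studied for private testing in \cite{CKMSU} and for one-parameter estimation in \cite{MSU}. Table \ref{tab:lit} compares the sparse regression results.

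\begin{table}[ht]
\centering\small
\caption{Guarantees for private sparse regression.}\label{tab:lit}
\begin{tabular}{l|cccccc}
\hline\hline
 & Privacy & $p\gg N$ & No noise & Unknown & Polynomial & Faster than $N^{-1/2}$\\
 & & & moments & $s$ & time & for suitable $F$\\
\hline
\cite{LMZZ} & $(\epsilon,\delta)$ & no & yes & used in tuning & yes & no\\
\cite{CWZ,Chang} & $(\epsilon,\delta)$ & yes & no & no & yes & no\\
\cite{Shen} & $(\epsilon,\delta)$ & yes & yes & no & yes & no\\
\cite{CLXZ} & $(\epsilon,\delta)$ & yes & no & yes & yes & no\\
\cite{AUZ} & $\epsilon$ & yes & no & no & no & no\\
SPACE-P & $\epsilon$ & yes & yes & yes & no & yes\\
SPACE-G & $(\epsilon,\delta)$ & yes & yes & yes & yes & yes\\
\hline\hline
\end{tabular}
\end{table}

\section{Problem and Algorithm}\label{sec:alg}

\subsection{Problem Formulation}

We observe $N$ independent copies of $(\x,y)\in\mathbb R^p\times\mathbb R$, where
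\[
y=\x^\top\bb^*+e,\qquad \|\bb^*\|_0\le s,\qquad \|\bb^*\|_2\le c_\beta,
\]
and $1\le s\le p$. The noise $e$ is independent of $\x$ and has an arbitrary law $F$. Any intercept is absorbed into $e$.

For a sign $\vs\in\{+,-\}$, let $Q_\vs(u)=\inf\{a:\Pb(\vs e\le a)\ge u\}$. For dyadic levels $u,v\in\{1/8,1/16,\dots\}$, define
\[
\omega_\vs(u)=Q_\vs(4u)-Q_\vs(u/4),\qquad
\bar J_\vs(u)=\min_{v\ge u}\frac{v}{\omega_\vs(v)},\qquad
\sigma=\min_\vs\omega_\vs(1/8).
\]
Thus $\sigma$ is a quantile scale of the noise, which we assume positive, and $\bar J_\vs(u)$ is a conservative measure of the density near the $u$-quantile of $\vs e$. Let $\U(t)=\{2^{-j}:8\le 2^j\le8\max(1,t)\}$. The \emph{truncated information} and the \emph{rate} are
\[
\IF(t)=\min(1,t)\sum_{\vs}\sum_{u\in\U(t)}\frac{\bar J_\vs(u)^2}{u},\qquad
\RF(m,\epsilon)=\frac1{\sqrt{m\,\IF(m\epsilon^2)}}.
\]
Halving $u$ at most doubles a summand, so $\IF(t)\le\IF(\lambda t)\le4\lambda\IF(t)$ for $\lambda\ge1$. Also $1/(8\sigma^2)\le\IF(1)\le1/(4\sigma^2)$. Hence $\RF$ is nonincreasing in both arguments, and for $\lambda\ge1$,
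\begin{gather}
\frac{\sigma}{m\epsilon}\le\RF(m,\epsilon)\le3\sigma\Big(\frac1{\sqrt m}+\frac1{m\epsilon}\Big),\label{eq:size}\\
\max\{\RF(m/\lambda,\epsilon),\,\RF(m,\epsilon/\lambda)\}\le2\lambda\,\RF(m,\epsilon).\label{eq:scale}
\end{gather}

\subsection{Proposed Algorithm}

The algorithm has a pure version (P) and a Gaussian version (G). Its public inputs are $\epsilon\in(0,1]$, the bound $c_\beta$, an eigenvalue bound $\mu\in(0,1]$, and a number $M\ge\max\{Np,c_\beta,10\}$. Version G also takes $\delta\in(0,1/2]$ and a clipping level $B\ge1$. Put $L=\log M$ and $\eta=c_0\mu^2$, where $c_0$ is a small absolute constant. Let $C_1$ be a large constant depending only on $\mu$. In version P set $B=4/\eta$. The effective budget is
\[
\be=\epsilon\quad\text{(P)},\qquad\qquad
\be=\frac{\epsilon}{B}\sqrt{\frac{L}{L+\log(1/\delta)}}\quad\text{(G)}.
\]

We attach an independent $\zeta_i\sim\mathrm{Lap}(1)$ to each record. We set aside $\lfloor N/4\rfloor$ disjoint pairs of records as a \emph{holdout}. The other records form a \emph{stream}, from which each step reads a fresh batch.

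The state consists of an estimate $\bb$, a radius $r$, a working sparsity $k$ and a batch multiplier $m$. Given the state, put
\[
h=r/\eta^2,\qquad t=m\be^2,\qquad u_*=\min\U(t),\qquad \xi_i=y_i-\x_i^\top\bb+h\zeta_i.
\]
A round has three steps. Passing to least squares through pseudo responses follows \cite{CLMY,LMZZ}. Here the score that defines the pseudo responses is learned.

\medskip\noindent\textbf{Step 1: learning the score.}
Read $n=\lceil C_1mL\rceil$ records, and let $\widehat G_\vs$ be the empirical distribution function of the $\vs\xi_i$. Let $\Gamma=(h/1000)\mathbb Z\cap[-M^4,M^4]$. For each $\vs$ and each $u\in\U(t)\cup\{u_*/2\}$, draw $q_{\vs,u}\in\Gamma\cup\{\bot\}$ with probability proportional to
\[
\exp\Big(-\frac{n\epsilon u_*}{16u}\,\ell(q)\Big),\qquad
\ell(q)=|\widehat G_\vs(q)-u|\ \ (q\in\Gamma),\qquad \ell(\bot)=\frac u{200}.
\]
For $u\in\U(t)$, call $(\vs,u)$ \emph{active} if neither $q_{\vs,u}$ nor $q_{\vs,u/2}$ is $\bot$ and $D_{\vs,u}=q_{\vs,u}-q_{\vs,u/2}>0$. With sums over active pairs, define
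\[
\widehat{\mathcal I}=\sum\frac{u}{D_{\vs,u}^2},\qquad
\psi(a)=\frac{2}{\widehat{\mathcal I}}\sum\frac1{D_{\vs,u}^2}\int_0^a\mathbf 1\{q_{\vs,u/2}<\vs\tau\le q_{\vs,u}\}\,d\tau.
\]
The score $\psi$ is \emph{accepted} if
\begin{equation}\label{eq:accept}
m\min(1,t)\,h^2\,\widehat{\mathcal I}\ge1/128.
\end{equation}

\noindent\textbf{Step 2: surrogate regression.}
From a pair of records form
\[
\z=\frac{\x-\x'}{\sqrt2},\qquad \widetilde y=\frac{\psi(\xi)-\psi(\xi')}{\sqrt2},\qquad w(\bt)=\widetilde y-[\z^\top\bt]_h.
\]
Let $\mathcal N_k$ be an $\eta$-net of the $k$-sparse vectors in the unit ball, consisting of at most $(3p/\eta)^k$ such vectors. For a batch of $n$ pairs let $\bg(\bt)=n^{-1}\sum_iw_i(\bt)[\z_i]_B$, and define
\[
V_k(\bt)=\max_{\bu\in\mathcal N_k}\frac1n\sum_iw_i(\bt)[\bu^\top\z_i]_B\quad\text{(P)},\qquad
V_k(\bt)=\|\bg(\bt)\|_{(k)}\quad\text{(G)}.
\]
Batches in this step have $n=\lceil C_1mkL\rceil$ pairs. Version P reads one batch and draws $\widehat\bt\in2r\mathcal N_k$ with probability proportional to $\exp\{-10kL\,V_{2k}(\bt)/(\eta r)\}$. Version G starts at $\bt_0=0$ and makes $T=\lceil(2/\mu)\log(2/\eta)\rceil$ updates, each on a fresh batch:
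\begin{equation}\label{eq:update}
\bt_{j+1}=\Pi\Big(H_k\big(S_k(\bt_j+\bg(\bt_j))+\bn_j\big)\Big),\qquad
\bn_j\sim N\Big(0,\frac{\eta^2r^2}{144kL}\bI\Big).
\end{equation}
Here $\Pi$ projects onto the ball of radius $2r$, and $\widehat\bt=\bt_T$. Thresholding at an order statistic is studied in \cite{LB}, and it has been used to control sensitivity in private histograms \cite{DuR,LR}.

\medskip\noindent\textbf{Step 3: validation.}
Let $K=\lfloor N/(C_1mL)\rfloor$, and compute $V_K(\widehat\bt)$ on the holdout. Draw $Z\sim\mathrm{Lap}(\eta r/(8L))$ in version P, or $Z\sim N(0,\eta^2r^2/(16L))$ in version G. The candidate \emph{passes} if $V_K(\widehat\bt)+Z\le34\eta r/\mu$.

\begin{algorithm}[ht]
\caption{Sparse Private Adaptive Composite Estimation (SPACE)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\bb=0$, $r=c_\beta$, $k=1$, $m=1/\be$.
\WHILE{$r\ge M^{-2}$ (leave the loop as soon as the stream cannot supply a batch)}
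\STATE Run Step 1. If the score is rejected, set $m\leftarrow2m$ and start a new round.
\STATE Run Steps 2 and 3. If the candidate fails, set $k\leftarrow2k$ and start a new round.
\STATE Find the smallest $j\ge0$ with $\|H_j(\bb+\widehat\bt)-(\bb+\widehat\bt)\|_2\le r/4$.
\STATE Set $\bb\leftarrow H_j(\bb+\widehat\bt)$ and $r\leftarrow r/2$.
\ENDWHILE
\STATE Return $\widehat\bb=\bb$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
The term $h\zeta_i$ is not used for privacy. It makes the log-density of the residuals Lipschitz whatever $F$ is, so that the mean pseudo response is nearly linear in $\z$. Moreover, each validation spends privacy in proportion to the number of records read in Step 1. This is why the number of rounds does not enter the rate.
\end{rem}

\section{Main Theoretical Results}\label{sec:theory}

The accuracy results use the following assumptions. Privacy needs none of them.

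\begin{assum}\label{as:x}
The covariance $\Sigma$ of $\x$ satisfies $\Sigma\succeq\mu\bI$, and $\E\exp\{\bu^\top(\x-\E\x)\}\le\exp(\|\bu\|_2^2/2)$ for all $\bu$. In particular, $\Sigma\preceq\bI$.
\end{assum}

\begin{assum}\label{as:M}
The numbers $\|\E\x\|_2$, $|Q_\pm(1/2)|$, $\sigma$ and $1/\sigma$ are at most $M$.
\end{assum}

\begin{assum}[Version G only]\label{as:B}
$\E(\z-[\z]_B)(\z-[\z]_B)^\top\preceq\eta^2\bI$.
\end{assum}

Assumption \ref{as:x} is the usual sub-Gaussian design condition. It takes the place of the norm bound and the strong convexity used in \cite{LMZZ}. For a fixed $F$ and a centered design, Assumption \ref{as:M} holds with $M=Np$ once $N$ is large.

\begin{rem}
Assumption \ref{as:B} only specifies $B$. Assumption \ref{as:x} gives $\E(z_j-[z_j]_B)^2\le4\exp(-B^2/2)$, so $B=\sqrt{2\log(4p/\eta^2)}$ always works by a trace bound. A constant $B$ works for bounded entries, since nothing is clipped, and for independent entries, since the matrix is then diagonal. It also works for Gaussian designs, where the Poincar\'e inequality bounds the matrix by $\max_j\Pb(|z_j|>B)\,\bI$.
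\end{rem}

\subsection{Privacy Guarantee}

The acceptance rule \eqref{eq:accept} bounds the range of the score on every data set. This controls the sensitivities in Steps 2 and 3.

\begin{thm}\label{thm:dp}
Version P of Algorithm \ref{alg} is $\epsilon$-DP, and version G is $(\epsilon,\delta)$-DP. Both stop within $10L$ rounds. Version G uses $O(NL(p+L))$ arithmetic operations for fixed $\mu$.
\end{thm}

\subsection{Statistical Accuracy}

We first describe one round. Call a state \emph{valid} if $\|\bb\|_0\le s$ and $\|\bb-\bb^*\|_2\le r$, and let $k^*=10s/\mu^2$.

\begin{thm}\label{thm:round}
Let Assumptions \ref{as:x}--\ref{as:B} hold, and let $N$ exceed a constant depending on $\mu$. With probability at least $1-1/M$, every completed round that starts from a valid state has the following properties.
\begin{enumerate}
\item[(i)] If $h\ge\RF(m,\be)$, the score is accepted.
\item[(ii)] If the score is accepted and $k\ge k^*$, the candidate passes.
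\item[(iii)] If the candidate passes and $K\ge k+2s$, the next state is valid.
\end{enumerate}
\end{thm}

Counting the records that the rounds consume gives our main result.

\begin{thm}\label{thm:main}
There is a constant $C$, depending only on $\mu$, with the following property. If Assumptions \ref{as:x}--\ref{as:B} hold and
\begin{equation}\label{eq:N}
N\be\ge C\,sL\log(2+c_\beta/\sigma),
\end{equation}
then, with probability at least $1-1/M$,
\[
\|\widehat\bb-\bb^*\|_2\le C\,\RF\Big(\frac N{sL},\be\Big)
=C\sqrt{\frac{sL}{N\,\IF\big(N\be^2/(sL)\big)}}.
\]
\end{thm}

\begin{rem}
By \eqref{eq:size}, for every noise law the error of version G is at most a constant times
\[
\sigma\bigg(\sqrt{\frac{s\log M}{N}}+\frac{B\,s\sqrt{\log M\,\log(M/\delta)}}{N\epsilon}\bigg).
\]
In the regime of \cite{LMZZ} we have $\log(Np)\asymp\log p$. Thus even this worst case replaces $G\sqrt p$ in \eqref{eq:old} by $s$, up to logarithms. There $G\ge4c_\beta\sup\|\x\|_2^2$, which is at least $4c_\beta\mu p$ under Assumption \ref{as:x}. For constant $B$ and $\log(1/\delta)\asymp\log M\asymp\log p$, the second term is also smaller than the peeling cost $s\log p\sqrt{\log(1/\delta)}/(N\epsilon)$, by a factor $\sqrt{\log p}$.
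\end{rem}

\subsection{Optimality}

Suppose that $F$ has a density $f$ that is positive and locally absolutely continuous on an open interval and zero elsewhere. Put $J_+(u)=f(Q_+(u))$ and $J_-(u)=J_+(1-u)$.

\begin{defn}
Such a law is \emph{$\kappa$-regular} if, for both signs and almost every $u\in(0,1/2]$,
\begin{equation}\label{eq:reg}
u|J_\vs'(u)|\le\kappa J_\vs(u),\qquad J_\vs(0+)+\int_0^u|J_\vs'|\le\kappa J_\vs(u).
\end{equation}
\end{defn}

The first inequality is the Cs\"org\H o--R\'ev\'esz condition \cite{CR}. It gives $\omega_\vs(u)=\int_{u/4}^{4u}dv/J_\vs(v)\asymp u/J_\vs(u)$. The second gives $J_\vs(u)\le\kappa J_\vs(v)$ for $u\le v\le1/2$. Therefore, with constants depending only on $\kappa$,
\begin{equation}\label{eq:equiv}
\bar J_\vs(u)\asymp J_\vs(u),\qquad
\IF(t)\asymp\sum_\vs\int_{1/(8t)}^{1/2}\frac{J_\vs(u)^2}{u^2}\,du\quad(t\ge1).
\end{equation}

\begin{thm}\label{thm:lower}
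Let $F$ be $\kappa$-regular, let Assumption \ref{as:x} hold with $\E\x=0$, and suppose $d_0=s\log(3p/s)\le N$. There is $c>0$, depending only on $\kappa$, such that
\[
\sup_{\|\bb^*\|_0\le s,\ \|\bb^*\|_2\le c_\beta}\Pb\big(\|\widehat\bb-\bb^*\|_2\ge c\min\{c_\beta,\mathcal R\}\big)\ge c
\]
in each of the following cases. The estimator may depend on $F$, $s$ and the law of $\x$.
\begin{enumerate}
\item[(a)] $\widehat\bb$ is $(\epsilon,\delta)$-DP with $0<\epsilon\le1$ and $0\le\delta\le\epsilon/\sqrt s$, and
\[
\mathcal R=\RF(N/d_\delta,\epsilon),\qquad d_\delta=\min\{d_0,\ s+\log(\epsilon/\delta)\}.
\]
\item[(b)] $\widehat\bb$ is arbitrary, and $\mathcal R=\RF(N/d_0,1)$.
\end{enumerate}
\end{thm}

If $s\le p^{1-c}$ and $M\le p^{C}$, then $sL\asymp d_0\asymp s\log p$. Theorems \ref{thm:main} and \ref{thm:lower}, together with \eqref{eq:size} and \eqref{eq:scale}, then give the following.

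\begin{cor}\label{cor}
Assume the conditions of both theorems, with $s\le p^{1-c}$, $M\le p^C$ and $c_\beta\ge\sigma$. For each $\kappa$-regular $F$, the minimax rate under $\epsilon$-DP is
\[
\RF\big(N/(s\log p),\,\epsilon\big),
\]
and version P attains it. If $B=O(1)$ and $p^{-C}\le\delta\le\epsilon/\sqrt s$, version G attains the same rate. Among $(\epsilon,\delta)$-DP estimators it is then optimal up to a factor $O(\log p)$, and up to a constant if $\epsilon\asymp1$.
\end{cor}

\section{Evaluation for Common Noise Distributions}\label{sec:eval}

We evaluate the rate analytically. If $\phi=J_+^{1/a}$ is concave for some $a\ge1$, then $F$ is $2^{a+1}$-regular. Indeed, for $v\le u\le1/2$, concavity gives $u|\phi'(u)|\le\phi(u)$ and $\phi(v)\le2\phi(u)$. Since $J_+$ is unimodal, the left side of the second inequality in \eqref{eq:reg} is at most $2\sup_{v\le u}J_+(v)$. The same applies to $J_-$.

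Because $J_+'=(f'/f)\circ Q_+$, this covers every log-concave density, with $a=1$. It also covers every density for which $f^{-b}$ is convex for some $b\in(0,1)$, with $a=1/(1-b)$. The Student, Cauchy and Pareto laws are of this kind.

If $f$ behaves like the power $\gamma-1$ of the distance to an endpoint of its support, then $J_\vs(u)\asymp u^{1-1/\gamma}$ on that side. The unbounded tails in Table \ref{tab:rates} contribute a constant to \eqref{eq:equiv}. Integrating gives the table.

\begin{table}[ht]
\centering\small
\caption{Minimax rates under $\epsilon$-DP in the setting of Corollary \ref{cor}, with $m=N/(s\log p)$.}\label{tab:rates}
\begin{tabular}{l|c|c}
\hline\hline
Noise & $\IF(t)$ for $t\ge1$ & Rate\\
\hline
Normal, Laplace, Student, Cauchy & $1$ & $m^{-1/2}+(m\epsilon)^{-1}$\\
Triangular, Gamma$(2)$ & $\log(2+t)$ & $\{m\log(2+m\epsilon^2)\}^{-1/2}+(m\epsilon)^{-1}$\\
Gamma$(\gamma)$, Beta$(\gamma,\gamma)$, $1<\gamma<2$ & $t^{2/\gamma-1}$ & $m^{-1/\gamma}\epsilon^{1-2/\gamma}+(m\epsilon)^{-1}$\\
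Uniform, exponential, Pareto & $t$ & $(m\epsilon)^{-1}$\\
\hline\hline
\end{tabular}
\end{table}

The centered triangular density is Lipschitz, so the first term of \eqref{eq:old} can be improved even under the noise assumptions of \cite{LMZZ}. In the first row, privacy leaves the rate unchanged once $\epsilon\ge m^{-1/2}$. In the last two rows, it changes the rate whenever $\epsilon\to0$. The third row shows that the usual additive form fails. For $\gamma=3/2$ and $\epsilon=m^{-1/3}$, the non-private rate and $(m\epsilon)^{-1}$ both equal $m^{-2/3}$, while the minimax rate is $m^{-5/9}$.

\section{Conclusion}\label{sec:concl}

We determined the minimax rate of $\epsilon$-DP sparse regression for each regular noise law, and attained it without knowledge of the law or the sparsity. In effect, privacy discards the quantiles beyond level $s\log p/(N\epsilon^2)$. A nearly linear-time algorithm reaches the same rate under $(\epsilon,\delta)$-DP for standard designs. We have not closed the logarithmic gap for $(\epsilon,\delta)$-DP with small $\epsilon$, nor made the pure version efficient. The constants are not optimized, and we report no experiments.

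\appendix
\section*{Supplementary Material}

We choose $c_0$ first and $C_1$ afterwards. Constants written $C_\mu$ depend on $\mu$ but not on $C_1$.

\section{Tools}

We use three standard facts.
\begin{enumerate}
\item[(T1)] \emph{Exponential mechanism} \cite{DR}. Suppose $\ell$ has sensitivity $\Delta$. Sampling from a finite set $\Omega$ with probability proportional to $\exp(-\lambda\ell)$ is $2\lambda\Delta$-DP. With probability at least $1-\exp(-a)$, the sampled loss exceeds the minimum by at most $(\log|\Omega|+a)/\lambda$.
\item[(T2)] \emph{Adaptive composition} \cite{BS,FZ}. Consider a sequence of noise additions, and let $\gamma_j$ be the ratio of sensitivity to noise scale in the $j$th one. The $\gamma_j$ may depend on earlier outputs. For scalar Laplace noise, the sequence is $\epsilon$-DP if always $\sum\gamma_j\le\epsilon$. For Gaussian noise and $\ell_2$-sensitivity, it is $(\gamma^2/2+\gamma\sqrt{2\log(1/\delta)},\delta)$-DP if always $\sum\gamma_j^2\le\gamma^2$. In our range, $\gamma^2\le\epsilon^2/(4\log(1/\delta))$ suffices for $(\epsilon,\delta)$-DP.
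\item[(T3)] \emph{Bernstein's inequality.} An average of $n$ independent variables, bounded by $b$ and with variance at most $v$, is within $C(\sqrt{va/n}+ba/n)$ of its mean with probability at least $1-2\exp(-a)$.
\end{enumerate}

\begin{lem}\label{lem:thr}
The thresholding maps satisfy the following bounds.
\begin{enumerate}
\item[(a)] $\|S_k(\bv)-S_k(\bv')\|_2\le3\sqrt k\,\|\bv-\bv'\|_\infty$.
\item[(b)] If $\|\bv\|_0\le k$, then $\|H_k(\bv+\bn)-\bv\|_2\le3\sqrt k\,\|\bn\|_\infty$.
\item[(c)] If $\|\bt\|_0\le2s$ and $k\ge k^*$, then $\|S_k(\bv)-\bt\|_2\le(1+\mu/2)\|\bv-\bt\|_2$.
\end{enumerate}
\end{lem}

\begin{proof}
In (a) and (b) the difference has at most $2k$ nonzero entries. In (a) each is at most $2\|\bv-\bv'\|_\infty$, because the threshold moves by at most $\|\bv-\bv'\|_\infty$. In (b) each is at most $2\|\bn\|_\infty$, because a nonzero coordinate of $\bv$ is dropped only if a zero coordinate is kept.

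For (c), let $\tau$ be the threshold. If $\tau>0$, at least $k-2s$ coordinates outside the support of $\bt$ have $|v_j|\ge\tau$. So $\tau\le\|\bv-\bt\|_2/\sqrt{k-2s}$. Soft thresholding increases the error only on the support of $\bt$, by at most $\tau$ per coordinate. Finally, $\sqrt{2s/(k-2s)}\le\mu/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:dp}}

We have $\sum_\vs\sum_{u\in\U(t)}1/u\le32\max(1,t)$. By Cauchy--Schwarz and \eqref{eq:accept}, every accepted score satisfies
\[
\sup\psi-\inf\psi=\frac2{\widehat{\mathcal I}}\sum\frac1{D_{\vs,u}}
\le2\sqrt{\frac{32\max(1,t)}{\widehat{\mathcal I}}}\le128\,m\be h.
\]
Since $m\be\ge1$, on every data set
\begin{equation}\label{eq:b}
|w(\bt)|\le b:=100\,m\be h.
\end{equation}
In version G we also have $B\be\le1$ and $B^2\be^2/L\le\epsilon^2/\log(1/\delta)$. Condition on the $\zeta_i$, and consider the record in which two neighboring data sets differ.

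\emph{A stream record.} It belongs to at most one batch. Everything before that batch is independent of the record, and everything afterwards uses it only through the output of that batch. So it suffices to check each batch.
\begin{itemize}
\item By (T1), Step 1 costs $\sum_\vs\sum_{u\ge u_*/2}\epsilon u_*/(8u)\le\epsilon$.
\item In Step 2 of version P, $V_{2k}$ has sensitivity at most $2Bb/n$. The cost is at most $40kLBb/(\eta rn)\le C_\mu\epsilon/C_1$.
\item In \eqref{eq:update}, the thresholded vector has $\ell_2$-sensitivity at most $6\sqrt kBb/n$ by Lemma \ref{lem:thr}(a). The ratio to the noise scale is at most $C_\mu B\be/(C_1\sqrt L)$.
\end{itemize}
For large $C_1$, each batch has the claimed privacy.

\emph{A holdout record.} It enters only the validations. Step 1 reads at least $C_1mL$ records, so $\sum m\le N/(C_1L)$, where the sum is over rounds with a validation. In version P the sensitivity of $V_K$ is at most $16Bb/N$, and
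\[
\sum\gamma_j\le\sum\frac{C_\mu m\epsilon L}{N}\le\frac{C_\mu\epsilon}{C_1}.
\]
In version G it is at most $16\sqrt KBb/N$. Since $KmL\le N$,
\[
\sum\gamma_j^2\le\sum\frac{C_\mu KLB^2\be^2m^2}{N^2}\le\frac{C_\mu B^2\be^2}{C_1L}\le\frac{C_\mu\epsilon^2}{C_1\log(1/\delta)}.
\]
Now (T2) applies for large $C_1$.

\emph{Running time.} Each completed round halves $r$, doubles $m$ or doubles $k$. The radius is halved at most $3\log_2M+1$ times. Each of $m,k$ is doubled only while it is at most $N$. So there are at most $10L$ rounds. After sorting, the loss in Step 1 is constant on each of at most $n+1$ runs of grid points, so each draw takes $O(n)$ operations. A round of version G therefore takes $O(N(p+L))$ operations. \qed

\section{Proof of Theorem \ref{thm:round}}

Fix a valid state with $M^{-2}\le r\le M$ and $1/\be\le m\le N$. Put
\[
\bD=\bb^*-\bb,\qquad W=(\x-\E\x)^\top\bD,\qquad e_0=e+(\E\x)^\top\bD+h\zeta,
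\]
so that $\xi=e_0+W$. The densities $f_0$ of $e_0$ and $f_\xi$ of $\xi$ are mixtures of translates of $\mathrm{Lap}(h)$. Hence both satisfy
\begin{equation}\label{eq:loglip}
f_\bullet(a+\tau)\le\exp(|\tau|/h)f_\bullet(a).
\end{equation}
The variable $W/h$ is sub-Gaussian with scale at most $\eta^2$, and $f_\xi(a)=\E f_0(a-W)$. For small $c_0$ this gives
\begin{equation}\label{eq:compare}
0.99f_0\le f_\xi\le1.01f_0.
\end{equation}
Let $G_\vs$ be the distribution function of $\vs\xi$. Call the outcome of Step 1 \emph{accurate} if $|G_\vs(q_{\vs,u})-u|\le u/100$ whenever $q_{\vs,u}\ne\bot$.

\begin{lem}\label{lem:score}
With probability at least $1-M^{-8}$, Step 1 is accurate and, if $h\ge\RF(m,\be)$, the score is accepted.
\end{lem}

\begin{proof}
\emph{Accuracy.} From $m\be\ge1$ and $\be\le\epsilon\le1$ we get $nu_*\ge n\epsilon u_*\ge C_1L/8$. Also $|\Gamma|\le CM^6$. By (T1), (T3) and a union bound, the following hold with the stated probability for all $\vs$, $u$ and $q\in\Gamma$:
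\[
|\widehat G_\vs(q)-G_\vs(q)|\le\frac{\max\{G_\vs(q),u\}}{1000},\qquad
\ell(q_{\vs,u})\le\min\ell+\frac u{1000}.
\]
Since $\min\ell\le u/200$, the outcome is accurate.

Suppose the $u$-quantile of $G_\vs$ lies in $[-2M^3,2M^3]$. By \eqref{eq:loglip}, $\log G_\vs$ is $(1/h)$-Lipschitz, so the nearest grid point has loss at most $0.003u$. In that case $q_{\vs,u}\ne\bot$.

\emph{Active pairs.} Call $(\vs,u)$, with $u\in\U(t)$, \emph{relevant} if $\bar J_\vs(u)\ge M^{-2}$. The other pairs contribute at most $32M^{-3}\le\IF(1)/2$ to the double sum defining $\IF(t)$. So the relevant pairs carry at least half of that sum.

For a relevant pair,
\[
Q_\vs(u/4)\ge Q_\vs(1/2)-\sum_{v\ge u}\omega_\vs(v)\ge-M-M^2.
\]
For large $M$ we also have $\Pb(|\xi-e|>M^3)\le1/(64M)\le u/8$. Hence the quantiles of $G_\vs$ at levels $u/2$ and $u$ lie in $[-2M^3,2M^3]$. Neither endpoint is $\bot$, and accuracy gives $D_{\vs,u}>0$. So the pair is active.

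\emph{Spacings.} We claim that every active pair satisfies
\begin{equation}\label{eq:spacing}
D_{\vs,u}\le3h+\omega_\vs(u)\le3h+u/\bar J_\vs(u).
\end{equation}
Let $q'<q$ be its endpoints minus $\vs(\E\x)^\top\bD$, and let $F_h$ be the distribution function of $\vs e+h\zeta$. Accuracy and \eqref{eq:compare} give $F_h(q')\ge0.49u$ and $F_h(q)\le1.03u$. Since $F_h(Q_\vs(4u))\ge2u$, we have $q\le Q_\vs(4u)$. This proves the claim if $q'+3h\ge Q_\vs(u/4)$.

Otherwise $\Pb(\vs e\le q'+3h)<u/4$. The exponential left tail of $\zeta$ then gives
\[
F_h(q'+3h)\ge\exp(3)\,\Pb(\vs e+h\zeta\le q',\ \vs e>q'+3h)\ge\exp(3)\cdot0.24u>F_h(q).
\]
So $q-q'\le3h$, and \eqref{eq:spacing} holds again.

\emph{Acceptance.} If some relevant pair has $u/\bar J_\vs(u)<h$, then $\widehat{\mathcal I}\ge u_*/(16h^2)$. The left side of \eqref{eq:accept} is then at least
\[
\frac{m\min(1,t)}{128\max(1,t)}=\frac{\min\{m^2\be^2,\be^{-2}\}}{128}\ge\frac1{128}.
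\]
If not, $D_{\vs,u}\le4u/\bar J_\vs(u)$ for all relevant pairs. The left side of \eqref{eq:accept} is then at least $mh^2\IF(t)/32$, which is at least $1/32$ when $h\ge\RF(m,\be)$.
\end{proof}

\begin{lem}\label{lem:lin}
Fix an accurate and accepted outcome of Step 1. There is $\alpha\in[0.95,1.05]$ such that, with $\bt^*=\alpha\bD$, for all $\|\bt\|_2\le2r$ and $\|\bu\|_2\le1$,
\[
\big\|\E[w(\bt)\mid\x,\x']-\z^\top(\bt^*-\bt)\big\|_{L^2}\le\eta r,\qquad
\E\big[w(\bt)^2(\bu^\top\z)^2\big]\le Cmh^2.
\]
\end{lem}

\begin{proof}
Let $\Psi(\tau)=\E\psi(e_0+\tau)$ and $\alpha=\Psi'(0)$. For an active pair, $\Pb(q_{\vs,u/2}<\vs\xi\le q_{\vs,u})$ is within $0.015u$ of $u/2$. So $\E\psi'(\xi)\in[0.97,1.03]$, and \eqref{eq:compare} gives $\alpha\in[0.95,1.05]$.

As $\psi'\ge0$, \eqref{eq:loglip} gives $\exp(-|\tau|/h)\le\Psi'(\tau)/\alpha\le\exp(|\tau|/h)$. Therefore
\[
|\Psi(\tau)-\Psi(0)-\alpha\tau|\le\tau^2\exp(|\tau|/h)/h.
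\]
Now $\E[\widetilde y\mid\x,\x']=(\Psi(W)-\Psi(W'))/\sqrt2$ and $|a-[a]_h|\le a^2/h$. Sub-Gaussian moment bounds show that the first quantity in the lemma is at most $Cr^2/h=C\eta^2r\le\eta r$.

For the second bound, write $\psi=\psi_0-(2/\widehat{\mathcal I})\sum\vs\chi_{\vs,u}/D_{\vs,u}$, where $\psi_0$ is a constant and $0\le\chi_{\vs,u}(a)\le\mathbf 1\{\vs a\le q_{\vs,u}\}$. For levels $u=2^{-i}$ and $v=2^{-j}$,
\[
\E\chi_{\vs,u}(\xi)\chi_{\vs,v}(\xi)\le1.01\min(u,v)=1.01\sqrt{uv}\,2^{-|i-j|/2}.
\]
The symmetric matrix $(1.01\cdot2^{-|i-j|/2})_{i,j}$ has row sums, and hence norm, at most $6$. Treating the two signs separately, we get $\E(\psi(\xi)-\psi_0)^2\le48/\widehat{\mathcal I}\le Cmh^2$. By \eqref{eq:loglip} and \eqref{eq:compare},
\[
\E[w(\bt)^2\mid\x,\x']\le Cmh^2\{\exp(|W|/h)+\exp(|W'|/h)\}.
\]
Multiply by $(\bu^\top\z)^2$, take expectations, and apply Cauchy--Schwarz.
\end{proof}

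\begin{lem}\label{lem:conc}
In the setting of Lemma \ref{lem:lin}, fix $\|\bt\|_2\le2r$ and an integer $l\ge1$. Use $n\ge C_1mlL/8$ independent pairs. Then
\begin{equation}\label{eq:V}
\big|V_l(\bt)-\|\Sigma(\bt^*-\bt)\|_{(l)}\big|\le10\eta r,
\end{equation}
except with probability $M^{-20l}$ in version P and $M^{-20}$ in version G. In version G, on the same event,
\[
\|\E\bg(\bt)-\Sigma(\bt^*-\bt)\|_2\le5\eta r,\qquad
\|\bg(\bt)-\E\bg(\bt)\|_\infty\le\eta r/(3\sqrt l).
\]
\end{lem}

\begin{proof}
For $\|\bu\|_2\le1$, let $Y=[\bu^\top\z]_B$ in version P and $Y=\bu^\top[\z]_B$ in version G. Then $\|Y-\bu^\top\z\|_{L^2}\le\eta$. In version P this follows from $\E(\bu^\top\z)^4\le16$, and in version G it is Assumption \ref{as:B}. Since $\|\bt^*-\bt\|_2\le3.05r$, Lemma \ref{lem:lin} gives
\[
|\E Yw(\bt)-\bu^\top\Sigma(\bt^*-\bt)|\le\eta(3.05r+\eta r)+\eta r\le5\eta r.
\]

The variables $w(\bt)[\bu^\top\z]_B$ are bounded by $Bb\le C_\mu mr$ and have variance at most $C_\mu mr^2$. In version P, apply (T3) with $a=22lL$ to each of the at most $M^l$ points of $\mathcal N_l$. All deviations are at most $C_\mu r/\sqrt{C_1}\le\eta r$. Restricting the maximum to the net costs at most $3.05\eta r$, which proves \eqref{eq:V}.

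In version G, apply (T3) with $a=22L$ to the $p$ coordinate vectors. All deviations are at most $C_\mu r/\sqrt{C_1l}\le\eta r/(3\sqrt l)$, and \eqref{eq:V} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
Given the past, each stream batch consists of fresh independent records, so the lemmas apply to it. Lemma \ref{lem:score} gives (i). We will use that $\bt^*$ is $2s$-sparse, that $\|\Sigma\bv\|_{(l)}\le\|\bv\|_2$ for all $\bv$, and that
\begin{equation}\label{eq:re}
\|\Sigma\bv\|_{(l)}\ge\bv^\top\Sigma\bv/\|\bv\|_2\ge\mu\|\bv\|_2\qquad\text{if }1\le\|\bv\|_0\le l.
\end{equation}

\emph{Step 2.} We show that if $k\ge k^*$, then, except with probability $C_\mu M^{-7}$,
\begin{equation}\label{eq:solve}
\|\widehat\bt-\bt^*\|_2\le23\eta r/\mu.
\end{equation}
In version P, \eqref{eq:V} with $l=2k$ holds on all of $2r\mathcal N_k$ by a union bound. Some point of this set is within $2\eta r$ of $\bt^*$, so $\min V_{2k}\le12\eta r$. By (T1), $V_{2k}(\widehat\bt)\le13\eta r$. Then \eqref{eq:V} and \eqref{eq:re} give \eqref{eq:solve}.

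In version G, Lemma \ref{lem:conc}, applied conditionally on $\bt_j$, gives
\[
\|\bt_j+\E\bg(\bt_j)-\bt^*\|_2\le(1-\mu)\|\bt_j-\bt^*\|_2+5\eta r.
\]
Both $\|\bg(\bt_j)-\E\bg(\bt_j)\|_\infty$ and $\|\bn_j\|_\infty$ are at most $\eta r/(3\sqrt k)$, except with probability $3M^{-7}$. The projection $\Pi$ does not increase the distance to $\bt^*$. The three parts of Lemma \ref{lem:thr} therefore give
\[
\|\bt_{j+1}-\bt^*\|_2\le(1-\mu/2)\|\bt_j-\bt^*\|_2+10\eta r.
\]
After $T$ updates this yields \eqref{eq:solve}.

\emph{Step 3.} The holdout is reused, so we apply a description-length argument as in \cite{DFHPRR}. Condition on the stream and on all randomness of Steps 1 and 2. Each query $(\bb,r,m,\psi,\widehat\bt)$ is then a function of the earlier pass/fail bits. There are at most $2^{10L+1}\le M^8$ such bit strings.

For a fixed string, the query does not depend on the holdout. Neither does the condition that its state is valid and its Step 1 is accurate and accepted. Apply Lemma \ref{lem:conc} with $l=K$ to every string meeting this condition. Except with probability $M^{-12}$, \eqref{eq:V} holds for all of them, including those that occur. In each round, $|Z|\le\eta r$ except with probability $2M^{-8}$.

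On these events, \eqref{eq:solve} implies $V_K(\widehat\bt)+Z\le23\eta r/\mu+11\eta r\le34\eta r/\mu$. This proves (ii).

For (iii), suppose the candidate passes and $K\ge k+2s$. By \eqref{eq:V} and \eqref{eq:re}, $\|\widehat\bt-\bt^*\|_2\le45\eta r/\mu^2\le r/5$. Hence $\|\bb+\widehat\bt-\bb^*\|_2\le r/5+|\alpha-1|r\le r/4$. Since $H_s$ gives a best $s$-sparse approximation, line 5 of Algorithm \ref{alg} selects $j\le s$. The new error is at most $r/2$, so the next state is valid.

Summing the failure probabilities over at most $10L$ rounds gives at most $1/M$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Now $C_1$ is fixed, and constants may depend on $\mu$. Work on the event of Theorem \ref{thm:round}. For a small constant $c_1$, put
\[
m_0=1/\be,\qquad m^\circ=c_1N/(sL),\qquad r^\circ=\RF(m^\circ/2,\be).
\]
We choose the constant in \eqref{eq:N} after $c_1$, so that $m_0\{1+\log(2+c_\beta/\sigma)\}\le m^\circ$. By \eqref{eq:size}, $r^\circ\ge\sigma m_0/m^\circ\ge M^{-2}$. Call a round \emph{early} if it starts with $h\ge r^\circ$. The early rounds form an initial segment of the run.

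\emph{Early rounds preserve validity.} The initial state is valid, with $m\le m^\circ$ and $k\le2k^*$. Suppose an early round starts with these three properties. If it doubles $m$, then (i) gives $\RF(m,\be)>r^\circ$, so $m<m^\circ/2$. If it doubles $k$, then (ii) gives $k<k^*$. If the candidate passes, then (iii) applies, because $K\ge\lfloor s/(c_1C_1)\rfloor\ge2k^*+2s$ for small $c_1$. In each case the three properties persist.

\emph{Early rounds do not exhaust the stream.} If an early round has $m>m_0$, a score was rejected earlier with multiplier $m/2$ and bandwidth at least $h$. By (i) and \eqref{eq:scale}, $h<\RF(m/2,\be)\le2m^\circ r^\circ/m$. So every early round satisfies
\[
m\le m_0+2m^\circ r^\circ/h.
\]
The values of $h$ in early rounds form a geometric sequence. It has at most $C\log(2+c_\beta/\sigma)+\log_2(m^\circ/m_0)$ terms, all at least $r^\circ$. Hence $\sum m\le Cm^\circ$ over the early rounds that halve $r$.

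Over the early rounds that double $m$ or $k$, geometric summation gives $\sum mk\le8m^\circ k^*$. At most one round is unfinished, and a round requests at most $CmkL$ records. In total, the early rounds request at most $Cm^\circ k^*L\le Cc_1N$ records, with $C$ independent of $c_1$. For small $c_1$ this is below $N/2$.

\emph{Conclusion.} The algorithm therefore reaches a valid state with $h<r^\circ$ or $r<M^{-2}$. In both cases $r\le r^\circ$. On any data, an update at radius $r'$ moves $\bb$ by at most $9r'/4$. So all later updates together move it by at most $9r/2$. By \eqref{eq:scale},
\[
\|\widehat\bb-\bb^*\|_2\le6r^\circ\le(24/c_1)\,\RF(N/(sL),\be).
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{thm:lower}}

Constants here depend only on $\kappa$. Put $\Lambda_t=C\sqrt{\IF(t)}$ with $C$ large. All the lower bounds follow from one inequality: for bounded measurable $\varphi$ and $t>0$,
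\begin{equation}\label{eq:key}
\Big|\int\varphi\,df\Big|\le\Lambda_t\Big(\|\varphi\|_{L^2(f)}+\frac{\|\varphi\|_\infty}{\sqrt t}\Big),
\end{equation}
where the signed measure $df$ is the distributional derivative of $f$.

To prove it for $t\ge1$, let $u_*=\min\U(t)$. Between the quantiles at levels $u_*$ and $1-u_*$, use Cauchy--Schwarz and $\int f'^2/f=\int_{u_*}^{1-u_*}J_+'^2\le C\IF(t)$. Outside them, $|df|$ has mass at most $\kappa\sum_\vs J_\vs(u_*)\le C\sqrt{\IF(t)/t}$. Both bounds follow from \eqref{eq:reg} and \eqref{eq:equiv}. For $t<1$, use the case $t=1$ and $\IF(t)=t\IF(1)$.

By Jensen's inequality, \eqref{eq:key} remains true with the same $\Lambda_t$ when $f$ is convolved with a Gaussian. These convolutions converge to $f$ in $L^1$, so the laws of the data converge in total variation, uniformly in $\bb$. Whenever we differentiate below, we may thus assume that $f$ is smooth and positive with $f'\in L^1$.

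We also use a standard packing. For an absolute $c_2\in(0,1/2]$, there is a $c_2$-separated set $\mathcal P$ of $s$-sparse vectors in the unit ball with $\log|\mathcal P|\ge5+c_2d_0$. For large $d_0$ this is the Varshamov--Gilbert bound. For bounded $d_0$, take points on a coordinate axis.

\medskip\noindent\textbf{Part (a), first bound.}
Suppose $\log(\epsilon/\delta)\ge10$, which includes $\delta=0$. Put $d'=\min\{d_0,\log(\epsilon/\delta)\}$ and $t=N\epsilon^2/d'$. We prove the bound with $\mathcal R=\RF(N/d',\epsilon)$.

For a set $A$, let $X=\Pb(\widehat\bb\in A\mid\text{data})+\delta/\epsilon\le2$ and $P(\bb)=\E_{\bb}X$. By privacy, changing one record changes $X$ by a factor of at most $\exp(\epsilon)$. In particular, $X$ is either identically zero or everywhere positive, and we need only the latter case. The functions $\varphi_i=\E_{\bb}[X\mid\x_i,e_i]/P(\bb)-1$ satisfy $|\varphi_i|\le2\epsilon$.

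The law with density $X/P(\bb)$ has relative entropy at most $\log(2/P(\bb))$ from the product law of the data. Its marginal densities are $1+\varphi_i$. Relative entropy from a product law is superadditive, and $(1+a)\log(1+a)-a\ge a^2/6$ on $[-1,2]$. Hence $\sum_i\E\varphi_i^2\le6\log(2/P(\bb))$.

For a unit vector $\bu$, let $\bar\varphi_i(e_i)=\E[\bu^\top\x_i\,\varphi_i\mid e_i]$. Then $|\bar\varphi_i|\le2\epsilon$ and $\E\bar\varphi_i^2\le\E\varphi_i^2$. Differentiating the likelihood and applying \eqref{eq:key},
\[
|\bu^\top\nabla\log P|=\Big|\sum_i\int\bar\varphi_i\,df\Big|
\le\Lambda_t\Big(\sqrt{6N\log(2/P)}+2\sqrt{Nd'}\Big).
\]
It follows that $\Phi=\sqrt{\log(2/P)+d'}$ is $2\Lambda_t\sqrt N$-Lipschitz in $\bb$.

For $\varrho\le c_\beta$, the open balls of radius $c_2\varrho/2$ around the points of $\varrho\mathcal P$ are disjoint. So one of them, say $A$ with center $\bb$, has $\Pb_0(\widehat\bb\in A)\le1/|\mathcal P|$. Since $\delta/\epsilon\le\exp(-5-d'/2)$, we get $\Phi(0)^2\ge5+(1+c_2)d'$.

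If $\Pb_{\bb}(\widehat\bb\in A)\ge1/2$, then $\Phi(\bb)^2\le\log4+d'$, and thus $2\Lambda_t\sqrt N\varrho\ge\Phi(0)-\Phi(\bb)\ge c\sqrt{d'}$. This is impossible for $\varrho=\min\{c_\beta,c'\RF(N/d',\epsilon)\}$ with $c'$ small, which proves the bound.

\medskip\noindent\textbf{Part (a), second bound.}
We prove the bound with $\mathcal R=\RF(N/s,\epsilon)$ by combining \eqref{eq:key} with the score attack of \cite{Score}. Let $t=N\epsilon^2/s$ and $\tau=\min\{c_\beta/\sqrt s,\,1/(10\Lambda_t\sqrt N)\}$. Restrict $\bb$ to $[-\tau,\tau]^s$ on the first $s$ coordinates, and write $\x_i$ for those coordinates. Let $\widetilde\bb$ be the projection of the estimator onto this cube. The projection does not increase the error.

With $\varphi_i(e_i)=\E_{\bb}[\widetilde\bb^\top\x_i\mid e_i]$, we have $\operatorname{div}\E_{\bb}\widetilde\bb=-\sum_i\int\varphi_i\,df$. Since the $\x_i$ are centered and independent of the noise,
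\[
\sum_i\E\varphi_i^2=\E\Big[\widetilde\bb^\top\sum_i\x_i\varphi_i(e_i)\Big]
\le\tau\sqrt s\Big(s\sum_i\E\varphi_i^2\Big)^{1/2}.
\]
So $\sum_i\E\varphi_i^2\le\tau^2s^2$.

Let $\widetilde\bb'$ be the estimate with record $i$ replaced by a fixed record, so that $\E\,\x_i^\top\widetilde\bb'=0$. Given $(\x_i,e_i)$, integrate the privacy inequalities over both tails of $\x_i^\top\widetilde\bb$, and then average over $\x_i$. This gives
\[
\|\varphi_i\|_\infty\le2\epsilon\,\E|\x_i^\top\widetilde\bb'|+2\delta\tau\sqrt s\,\E\|\x_i\|_2\le4\epsilon\tau\sqrt s.
\]
By \eqref{eq:key}, $\operatorname{div}\E_{\bb}\widetilde\bb\le5\Lambda_t\tau s\sqrt N\le s/2$.

Give $\bb$ the prior density $\prod_j\tau^{-1}\cos^2(\pi\beta_j/(2\tau))$, whose Fisher information has trace $\pi^2s/\tau^2$. Integration by parts and Cauchy--Schwarz give
\[
s/2\le\E\operatorname{div}(\bb-\E_{\bb}\widetilde\bb)\le(\E\|\widetilde\bb-\bb\|_2^2)^{1/2}\,\pi\sqrt s/\tau.
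\]
So the squared error has mean at least $s\tau^2/40$. It is at most $4s\tau^2$, and hence it is at least $s\tau^2/80$ with probability at least $1/320$. This proves the second bound.

If $\log(\epsilon/\delta)<10$, then $d_\delta\le11s$. Otherwise $d_\delta\le2\max(s,d')$. The two bounds and \eqref{eq:scale} therefore give (a).

\medskip\noindent\textbf{Part (b).}
Write $f_\tau=f(\cdot-\tau)$ and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We first show that
\begin{equation}\label{eq:hell}
H^2(f,f_\tau)\le C(\Lambda_t^2\tau^2+1/t).
\end{equation}
Let $\varphi=(f_\tau-f)/(f_\tau+f)$ and $D=\int\varphi(f_\tau-f)\ge H^2(f,f_\tau)$. Put $U(a)=\{\E\varphi(e+a)^2+1/t\}^{1/2}$. Applying \eqref{eq:key} to translates of $\varphi^2$ gives $|U'|\le\Lambda_t$. Also $U(0)\le\sqrt D+t^{-1/2}$. Applying \eqref{eq:key} to translates of $\varphi$ gives
\[
D=\E\varphi(e+\tau)-\E\varphi(e)\le\sqrt2\,\Lambda_t|\tau|\big(\sqrt D+t^{-1/2}+\Lambda_t|\tau|\big).
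\]
This implies \eqref{eq:hell}, which passes to the unsmoothed $f$.

For $\varrho\le\sigma$, let $g$ be the density of $e+\varrho\zeta$. Take $a$ in the support, to the left of the median. By \eqref{eq:reg}, $f\ge cf(a)$ on $[a,Q_+(3/4)]$, an interval of length at least $c\sigma$. The same argument applies to the right of the median. So $f\le Cg$ and, as in \eqref{eq:loglip}, $f_\tau\le C\exp(|\tau|/\varrho)g$.

Now use the inequality $a\log a-a+1\le C(1+\log_+a)(\sqrt a-1)^2$, the convexity of $H^2$, and \eqref{eq:hell}. They give
\[
\mathrm{KL}(f_\tau\|g)\le C(1+|\tau|/\varrho)\,\E H^2(f_\tau,f_{\varrho\zeta})
\le C(1+|\tau|/\varrho)\{\Lambda_t^2(\tau^2+\varrho^2)+1/t\}.
\]
Take $t=C'N/d_0\ge1$ and $\varrho=\min\{c_\beta,1/(\Lambda_t\sqrt t)\}$, which is at most $\sigma$. Substitute $\tau=\x^\top\bb$ with $\bb\in\varrho\mathcal P$, and average over $\x$. The law of the data is then within relative entropy $CN/t=Cd_0/C'$ of the law in which $y\sim g$ independently of $\x$.

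For large $C'$, Fano's inequality shows that the error is at least $c_2\varrho/2$ with probability at least $1/2$ at some point of $\varrho\mathcal P$. Finally, \eqref{eq:scale} gives $\varrho\ge c\min\{c_\beta,\RF(N/d_0,1)\}$. \qed

\end{document}
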